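# The Exact Worst-Case Cost of Short Episodes in Low-Temperature Logit-Q Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the episodes of the episodic logit-Q dynamics must be. We consider irreducible stochastic teams with rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. One agent revises per stage, and the episode lengths are fixed in advance. With episodes of length $e^{\ell/\tau}$ and temperature $\tau\to0$, the worst-case long-run error of the value estimates is exactly $\max\{H-\ell,0\}$, under both the average and the frequent value update. The lower bound is a two-agent, two-state coordination game in which the value updates drive the agents down a staircase of equilibria, even if they start at the efficient one with exact values. We deduce exact worst-case convergence-time exponents for polynomial and polylogarithmic schedules. The latter take time doubly exponential in $1/\tau$. For the average update with the best temperature, worst-case accuracy $\epsilon<H$ on teams with at most $N$ action profiles requires episode length $N^{H(H-\epsilon)/\epsilon-o(1)}$, and this exponent is tight up to an additive $3$.

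## I. INTRODUCTION

Log-linear learning selects the efficient equilibrium of a repeated identical-interest game when its temperature $\tau$ is small [2], [3]. Unlu and Sayin [1] extended it to identical-interest stochastic games (SGs), or stochastic teams. In their *episodic logit-Q dynamics*, the agents run log-linear learning on a stage game whose payoffs are their Q-function estimates, and they revise the estimates only between episodes. The convergence result in [1] lets the episode lengths grow without bound and gives no rate.

It is natural to hope that long episodes are only a convenience of the proof. The agents keep their latest actions from one episode to the next, so exploration is never restarted. Every stage game has identical interests, and the Bellman operator is a contraction. Indeed, if $\gamma=0$, or if the transitions ignore the actions, then the episode lengths have no effect on play at all.

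In this paper, we show that many short episodes cannot replace a few long ones, for any $\gamma>0$. Let the rewards lie in $[0,1]$, let one agent revise per stage, and fix the schedule in advance. As $\tau\to0$, a bounded number of episodes of length $e^{\ell/\tau}$, with $0<\ell<H$, reduces the error to about $H-\ell$ in every irreducible team. In some irreducible team with two agents and two states, no number of such episodes does better in the long run. That team has many actions and rare transitions, but it does not depend on $\tau$ or on the schedule. In particular, episodes of length polynomial in $1/\tau$ can lose almost the whole optimal value.

The key property of the construction is that the agents leave each equilibrium under the value estimate that this equilibrium has produced. A move and its reverse are therefore priced in different stage games. We alternate losses and slightly smaller gains along a path of equilibria, and choose the transition probabilities so that the cheapest move is always the next one on the path. The main difficulty is to handle all schedules at once, because a single exploratory action in a very short episode can change the estimate by a constant.

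The closest results on SGs are asymptotic. Besides [1], Donmez, Unlu and Sayin [4] replace the episodes by vanishing step sizes, and Zhang et al. [5] treat finite-horizon games with a critic that averages over the whole past. Kiremitci et al. [6] give finite-time guarantees for different dynamics that use communication. We know of no earlier lower bound on the episode length of logit-Q dynamics. For a fixed objective, the exponential time needed to leave a local optimum is classical [7], and finite-time bounds for log-linear learning appear in [8]. Our upper bound uses standard tools of that kind. In those settings, however, waiting long enough always succeeds.

The lower bound draws on several earlier ideas. We compare costs of mistakes as in Young [9] and Ellison [10]. Alós-Ferrer and Netzer [11] showed that logit response can miss the potential maximizer outside exact potential games, whereas all our stage games are exact potential games. The drift resembles transport by state-dependent diffusion [12]. Paths embedded in common payoff matrices also underlie lower bounds for other learning rules, e.g., [13].

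Sections II and III describe the games and the dynamics. Section IV states the results and Section V proves them. Section VI works through a small example, and Section VII concludes. The appendix proves one technical lemma.

## II. IDENTICAL INTEREST STOCHASTIC GAMES

A team of $n$ agents has a finite state set $S$, a finite set of action profiles $A=\prod_iA^i$, a common reward $r:S\times A\to[0,1]$ and a transition kernel $p$. The discount factor $\gamma\in(0,1)$ is fixed throughout, and $H:=1/(1-\gamma)$. The team is *$\rho$-irreducible* if $p(s'|s,a)\ge\rho$ for all $(s,a,s')$. It is *irreducible* if this holds for some $\rho>0$.

The value function and Q-function of an efficient equilibrium are determined by
$$Q_*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_*(s'),\qquad v_*(s)=\max_aQ_*(s,a).$$
Both take values in $[0,H]$.

## III. EPISODIC LOGIT-Q LEARNING

We study Algorithm 1 of [1]. A *schedule* is a deterministic sequence of positive integers $L_1,L_2,\ldots$. Episode $t$ has $L_t$ stages and starts at stage $\kappa_t=1+\sum_{t'<t}L_{t'}$. Its stage games have payoffs
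$$Q_t(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_{t-1}(s').$$

The agents store the latest profile $\alpha(s)$ played at each state $s$. At a visit to $s$, a uniformly chosen agent $i$ plays $a^i$ with probability proportional to $\exp(Q_t(s,a^i,\alpha^{-i}(s))/\tau)$. The other agents repeat their stored actions.

Let $\eta_t(s,\cdot)$ be the empirical distribution of the profiles played at $s$ in episode $t$. There are two ways to form the next estimate:

- The *average value update* sets $v_t(s)=\sum_a\eta_t(s,a)Q_t(s,a)$.
- The *frequent value update* averages $Q_t(s,\cdot)$ over the maximizers of $\eta_t(s,\cdot)$.

An unvisited state keeps its estimate. An *initial condition* consists of any initial state, any stored profiles, and any $v_0$ with $0\le v_0\le v_*$. This includes the choice $v_0=0$ of [1] and the exact values $v_0=v_*$. By induction, $0\le v_t\le v_*$. We measure the error by
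$$\mathcal E_t:=\max_s\{v_*(s)-v_t(s)\},$$
so that $\|Q_{t+1}-Q_*\|_\infty\le\gamma\mathcal E_t$.

We will use two elementary facts. First, suppose that $s$ is visited in episode $t$ and that at most a fraction $\beta<1$ of the profiles played there lie outside a set $W$. For the frequent update, suppose also that $\beta<1/|A|$, so that every most frequent profile lies in $W$. Then
$$\min_{a\in W}Q_t(s,a)-\beta H\le v_t(s)\le\max_{a\in W}Q_t(s,a)+\beta H.\tag{1}$$

Second, consider an episode $t\ge2$ in a $\rho$-irreducible team. Given the earlier episodes, its number of visits to $s$ stochastically dominates a binomial variable with parameters $(L_t,\rho)$. By the Chernoff bound,
$$\Pr(\text{fewer than }\rho L_t/2\text{ visits to }s)\le e^{-\rho L_t/8}.\tag{2}$$

## IV. MAIN RESULTS

Unless stated otherwise, the results hold for both updates and for every initial condition. We write $z_+=\max\{z,0\}$.

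**Theorem 1.** *Fix an irreducible team, $\ell>0$ and $\epsilon>0$. There are an integer $m$ and constants $c,\tau_0>0$ with the following property. If $\tau\le\tau_0$, $t>m$ and $L_{t-m+1},\ldots,L_t\ge e^{\ell/\tau}$, then*
$$\Pr\big(\mathcal E_t>(H-\ell)_++\epsilon\big)\le e^{-c/\tau}.$$

Our main result shows that this guarantee cannot be improved, however many episodes are played.

**Theorem 2.** *Fix $\ell\in[0,H)$ and $\epsilon>0$. There are an irreducible two-agent team with states $\{0,1\}$, a profile $\bar w$ and constants $c,\tau_0>0$ such that:*

*(i) $v_*(1)\ge H-\epsilon$, whereas always playing $\bar w$ has value at most $\ell+\epsilon$ from state $1$.*

*(ii) Let $\tau\le\tau_0$. For any schedule and any episode $t$ with*
$$L_1,\ldots,L_t\le e^{\ell/\tau}\qquad\text{and}\qquad\kappa_t\ge e^{(\ell+\epsilon)/\tau},$$
*the following holds with probability at least $1-e^{-c/\tau}$: the profile stored at state $1$ is $\bar w$ throughout episode $t$, and $v_t(1)\le\ell+\epsilon$.*

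For constant episode length $\lfloor e^{\ell/\tau}\rfloor$ with $\ell\ge0$, the two theorems and the bound $\mathcal E_t\le H$ give
$$\sup_{\text{irreducible teams}}\ \limsup_{\tau\to0}\ \limsup_{t\to\infty}\ \mathrm E[\mathcal E_t]=(H-\ell)_+ .$$

They also determine the convergence time of growing schedules. Let $T_\epsilon(\tau)$ be the supremum of $\kappa_t$ over the episodes with $\Pr(\mathcal E_t>\epsilon)>1/2$. We set it to $3$ if it is smaller or if there is no such episode.

**Corollary 3.** *Let $\epsilon\in(0,H)$ and $\nu>0$, and take suprema over irreducible teams.*

*(i) If $L_t=\lceil t^\nu\rceil$, then $\ \sup\limsup_{\tau\to0}\tau\log T_\epsilon(\tau)=(1+1/\nu)(H-\epsilon)$.*

*(ii) If $L_t=\lceil\log^\nu(t+1)\rceil$, then $\ \sup\limsup_{\tau\to0}\tau\log\log T_\epsilon(\tau)=(H-\epsilon)/\nu$.*

*(iii) If $L_t=2^t$, then $\ \sup\limsup_{\tau\to0}\tau\log T_\epsilon(\tau)\le H-\epsilon$.*

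Thus the quadratic schedule suggested in [1] has a worst-case exponent at least $3/2$ times that of doubling.

For the average update, tuning the temperature does not remove the need for long episodes.

**Theorem 4.** *Consider the average update. Let $\epsilon\in(0,H)$ and $\nu_*:=H(H-\epsilon)/\epsilon$.*

*(i) Let $\nu>\nu_*+3$, and fix $n$ and $\rho$. For every large $N$ there is a temperature at which every schedule with all $L_t\ge N^\nu$ gives $\limsup_t\Pr(\mathcal E_t>\epsilon)\le1/10$ in every $\rho$-irreducible $n$-agent team with $|A|\le N$.*

*(ii) Let $0<\nu<\nu_*$. There is $\rho>0$ such that, for every large $N$, every temperature and every schedule with all $L_t\le N^\nu$, some $\rho$-irreducible two-agent team with $|A|\le N$ has $\liminf_t\Pr(\mathcal E_t>\epsilon)\ge9/10$.*

Finally, we identify the growth needed for almost sure convergence at a fixed temperature.

**Proposition 5.** *(i) Suppose that $\sum_te^{-cL_t}<\infty$ for every $c>0$. Then in every irreducible team, almost surely, $\limsup_t\mathcal E_t\le\tau H\log|A|$ under the average update and $\mathcal E_t\to0$ under the frequent update.*

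*(ii) For any other schedule, there is an irreducible team with $|S|=|A|=2$ in which $\limsup_t\|Q_t-Q_*\|_\infty\ge\gamma/2$ almost surely, for every $\tau$.*

Hence the hypothesis $L_t\to\infty$ in [1, Theorem 1] has to be strengthened. For example, $L_t=\lceil\log(t+1)\rceil$ is not enough. The quadratic schedule does satisfy the condition in (i).

## V. PROOFS OF THE MAIN RESULTS

### A. Proof of Theorem 1

As in [1], we compare $v_t(s)$ with $\max_aQ_t(s,a)$. The following lemma gives a finite-time version of that comparison.

**Lemma 6.** *Consider a $\rho$-irreducible team. Let $y,d>0$ and $\beta\in(0,1)$, with $\beta<1/|A|$ for the frequent update, and put $d'=d+\beta H$. If $t>m$ and $L_{t-m+1},\ldots,L_t\ge L$, then*
$$\mathcal E_t\le\max\{H-y+d',\,Hd'\}+\gamma^mH\tag{3}$$
*except with probability at most $m|S|\Phi$, where*
$$\Phi=e^{-\rho L/8}+\frac2{\rho\beta}\left(\frac{2n^2|A|^2e^{y/\tau}}{L}+|A|e^{-d/\tau}\right).$$

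*Proof.* Fix a state $s$ and one of these episodes, say $t'$, and condition on the earlier episodes. Write $Q=Q_{t'}(s,\cdot)$. The profiles $X_1,X_2,\ldots$ played at successive visits to $s$ form a log-linear learning chain with kernel $P$. We continue this chain beyond the end of the episode. It is reversible with respect to the weights $\mu(a)=e^{Q(a)/\tau}\ge1$. Let
$$y'=\min\{y,\max_aQ(a)\},\qquad G=\{a:Q(a)\ge y'\}.$$

Give the edge $(a,b)$ conductance $\mu(a)P(a,b)$. An edge on which one agent moves to a best reply has conductance at least $1/(n|A|)$. Two profiles that differ only in the action of agent $i$ are joined through a common best reply of $i$. Hence any two profiles are joined by at most $2n$ such edges, and every effective resistance is at most $2n^2|A|$.

Starting from $a$, the expected number of visits to $a$ before hitting $b$ equals $\mu(a)$ times the effective resistance between them [14, Lemma 9.6]. Other starting points give no more visits. Taking $b\in G$ and summing over $a\notin G$, we find that the expected hitting time of $G$ is at most $2n^2|A|^2e^{y/\tau}$.

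Reversibility also gives $P^j(b,a)\le\mu(a)/\mu(b)\le e^{-d/\tau}$ whenever $b\in G$ and $Q(a)<y'-d$. So the expected number of indices $j\le L_{t'}$ with $Q(X_j)<y'-d$ is at most
$$2n^2|A|^2e^{y/\tau}+L_{t'}|A|e^{-d/\tau}.$$
Apply Markov's inequality at the level $\beta\rho L_{t'}/2$, and then (2) and (1). Except with probability $\Phi$, we get $v_{t'}(s)\ge y'-d'$.

When this holds at all states,
$$\mathcal E_{t'}\le\max\{H-y,\gamma\mathcal E_{t'-1}\}+d'.$$
Let $F$ be the maximum in (3). Since $\gamma F+d'\le F$, we obtain $(\mathcal E_{t'}-F)_+\le\gamma(\mathcal E_{t'-1}-F)_+$. Iterating over the $m$ episodes proves the lemma. ∎

To prove Theorem 1, choose $d<\ell$ with $3dH\le\epsilon/2$, and choose $m$ with $\gamma^mH\le\epsilon/2$. Take $y=\ell-d$, $\beta=\min\{d/H,1/(2|A|)\}$ and $L=e^{\ell/\tau}$. The right side of (3) is at most $(H-\ell)_++\epsilon$, and $\Phi=O(e^{-d/\tau})$. ∎

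### B. The staircase team

Choose $\delta\in(0,1]$ with $4\delta\le\min\{\epsilon,H-\ell\}$. Choose $\lambda\in(0,\gamma\delta/H^2]$ such that $3/\lambda$ is not an integer. Put
$$h=\ell+\delta,\qquad D=\delta/4,\qquad g=\lambda D/3,\qquad U_i=H-ig.$$
Let $J\ge1$ be the largest integer with $U_J\ge h+\delta$, and let $K=2J$. Define the *levels* $u_0,\ldots,u_K$ by
$$u_{2i}=U_i,\qquad u_{2i+1}=U_i-D.$$
They alternately fall by $D$ and rise by $D-g$, from $u_0=H$ to $u_K<h+\delta+g$. They are distinct because $D/g$ is not an integer.

Both agents have the actions $\{0,\ldots,K\}$. Write $w_j=(j,j)$ for the diagonal profiles and $b_j=(j+1,j)$ for the profile that links $w_j$ to $w_{j+1}$. We first prescribe each payoff as an affine function $q_a(x)$ of the estimate $x$ of the value of state $1$. For $0\le i<J$, let
$$\sigma_i=\gamma(1-h/U_i),\qquad\phi_i(x)=U_i-h+\sigma_i(x-U_i).$$
Set
$$\begin{aligned}q_{w_j}(x)&=(1-\gamma)u_j+\gamma x,\\ q_{b_{2i}}(x)&=\phi_i(x)+\lambda(x-U_i),\\ q_{b_{2i+1}}(x)&=\phi_i(x)-2g,\end{aligned}$$
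and set $q_a=0$ for every other profile.

All slopes lie in $[0,\gamma]$, because $0\le\sigma_i\le\gamma-\gamma\delta/H\le\gamma-\lambda$. All intercepts lie in $[0,1]$, because $\phi_i(0)=(U_i-h)/H\in[\delta/H,1]$ and both $\lambda U_i$ and $2g$ are at most $\delta/H$. We can therefore write $q_a(x)=r_a+\gamma\theta_ax$ with $r_a,\theta_a\in[0,1]$.

Let
$$\xi=\frac{g}{20K},\qquad\zeta=\frac{\xi}{4H},\qquad\rho=\frac{\zeta}{2H^2},$$
and define the team by
$$\begin{aligned}r(1,a)&=r_a,& p(1|1,a)&=\rho+(1-2\rho)\theta_a,\\ r(0,a)&=0,& p(1|0,a)&=\rho.\end{aligned}$$
It is $\rho$-irreducible. Always playing $w_0$ gives
$$v_*(1)\ge\frac1{1-\gamma(1-\rho)}\ge H-\rho H^2\ge H-\epsilon.$$
Always playing $\bar w:=w_K$ earns at most $(1-\gamma)u_K$ per stage, and $u_K+\xi\le\ell+3\delta$. This proves Theorem 2(i).

From $v_*(0)\le\rho H+\gamma v_*(0)$ we get $v_t(0)\le v_*(0)\le\rho H^2$. Hence, with $x=v_{t-1}(1)$,
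$$|Q_t(1,a)-q_a(x)|\le\rho H+\rho H^2\le\zeta.\tag{4}$$

Below, $c$ and $C$ denote positive constants that depend only on the construction. All $o(1)$ terms refer to $\tau\to0$ and are uniform over histories and schedules. Profiles always refer to state $1$. The team has three properties.

**(P1) The stage game is always a coordination game.** The intercepts of $q_{b_{2i}}$ and $q_{b_{2i+1}}$ are at most $(U_i-h)/H$. The diagonal profiles adjacent to them have intercepts at least $(U_i-D)/H$ and have the maximal slope $\gamma$. Also, $q_{w_j}(x)\ge u_j/H$ for $x\ge0$. So every unilateral deviation from a diagonal profile lowers $q$ by at least $(h-D)/H>2\zeta$. By (4), the revising agent copies the other agent's action with probability $1-o(1)$ at every visit to state $1$.

**(P2) The cheapest deviation leads forward.** The cost of a deviation from $w_j$ to $a$, evaluated at $x=u_j$, is $u_j-q_a(u_j)$. Using $\lambda D=3g$, we obtain the following costs.

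| Deviation | Cost |
|---|---|
| $w_{2i}\to b_{2i}$ (forward) | $h$ |
| $w_{2i+1}\to b_{2i}$ (backward) | $h-(1-\sigma_i)D+3g$ |
| $w_{2i+1}\to b_{2i+1}$ (forward) | $h-(1-\sigma_i)D+2g$ |
| $w_{2i+2}\to b_{2i+1}$ (backward) | $h+(1+\sigma_i)g$ |
| any other deviation from $w_j$ | $u_j\ge h+g$ |

For $j<K$, let $f_j$ be the forward cost. Since $(1-\sigma_i)D\ge\lambda D=3g$, we have $h-D\le f_j\le h$. Put $f_K=h+g$. Every deviation from $w_j$ then costs at least $f_j$.

Payoff differences are $1$-Lipschitz in $x$, and $2\zeta\le\xi/2$. So at a visit to state $1$ with $w_j$ stored,
$$\Pr(\text{leave }w_j)\le K\exp\!\big(-(f_j-|x-u_j|-\xi/2)/\tau\big),\tag{5}$$
and, for $j<K$,
$$\Pr(\text{play }b_j)\ge\frac{\exp\!\big(-(f_j+|x-u_j|+\xi/2)/\tau\big)}{2(K+1)}.\tag{6}$$

**(P3) The estimate follows the level being played.** Let $\beta=\min\{\zeta/H,1/(2|A|)\}$, and choose $m$ with $\gamma^mH\le\xi/2$. For an interval $I\subseteq[0,H]$, call an episode *$I$-clean* if it visits state $1$ and all but a fraction at most $\beta$ of these visits play diagonal profiles with levels in $I$. By (1) and (4), such an episode satisfies
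$$\operatorname{dist}(v_t(1),I)\le\gamma\operatorname{dist}(v_{t-1}(1),I)+2\zeta.$$
Since $2\zeta H=\xi/2$, an estimate within $\xi$ of $I$ remains so after an $I$-clean episode. Moreover, $m$ consecutive $I$-clean episodes bring any estimate within $\xi$ of $I$. Episodes that miss state $1$ do not change the estimate.

### C. Proof of Theorem 2(ii)

The episodes after $t$ are irrelevant, so we may assume that all episodes have length at most $e^{\ell/\tau}$. We say that an episode *starts at rest at $j$* if, at its start, $w_j$ is stored and $|x-u_j|\le\xi$. The next two lemmas hold for small $\tau$, conditionally on the episodes before a given episode $t'\ge2$.

**Lemma 7.** *With probability at least $c$, one of the episodes $t',\ldots,t'+M$ starts at rest at some $j$, where $M=1+(K+1)m$.*

The proof is in the appendix.

**Lemma 8.** *Suppose that episode $t'$ starts at rest at $j<K$. With probability at least $ce^{-4\xi/\tau}$, some episode starts at rest at $j+1$ within $Ce^{h/\tau}$ stages.*

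*Proof.* Let $n_0=\lceil1/\beta\rceil$ and $B=(m+1)n_0$. Starting at $\kappa_{t'}$, consider $R=\lfloor e^{(f_j-2\xi)/\tau}\rfloor$ consecutive blocks of $B$ stages. As long as the agents have not left $w_j$, (P3) gives $|x-u_j|\le\xi$. By (5), the probability of leaving $w_j$ during these blocks is at most $BKe^{-\xi/(2\tau)}\le1/2$.

We mark one stage in each block, using only the schedule. Split the block into $m+1$ runs of $n_0$ stages.

- *Case 1:* If some run lies inside a single episode, mark the first stage of one such run.
- *Case 2:* Otherwise, mark the first stage of the block. Every run then contains an episode boundary. So the episode of the marked stage is followed by at least $m$ complete episodes inside the block.

Call a block *successful* if all of the following occur:

- The agents have not left $w_j$ before the block.
- The state is $1$ throughout the block.
- Within the block, the agents play $w_j$ before the marked stage, $b_j$ at it, and $w_{j+1}$ after it.

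The move from $b_j$ to $w_{j+1}$ only requires that agent 2 be chosen and copy agent 1. By (P1) and (6), each block is successful with probability at least
$$\frac12\cdot\rho^B\cdot\frac{e^{-(f_j+2\xi)/\tau}}{2(K+1)}\cdot\frac{1-o(1)}2 .$$
These $R$ events are disjoint, so one of them occurs with probability at least $ce^{-4\xi/\tau}$.

Condition on a successful block, and let $I$ be the interval between $u_j$ and $u_{j+1}$. We claim that, after the block, $x$ is within $\xi$ of $I$ for as long as the agents stay at $w_{j+1}$. In Case 1, the single play of $b_j$ falls in an episode with at least $n_0$ visits to state $1$. Thus every completed episode from $t'$ on that visits state $1$ is $I$-clean, and the claim follows from (P3). In Case 2, the play of $b_j$ may displace the estimate. However, $m$ consecutive $I$-clean episodes follow inside the block, so (P3) again gives the claim.

Consequently $|x-u_{j+1}|\le D+\xi$ during this time. By (5), the probability of leaving $w_{j+1}$ at each stage is at most
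$$Ke^{-(h-3D)/\tau}=Ke^{-(\ell+D)/\tau}.$$
The remainder of the current episode and the next $m$ episodes last at most $(m+1)e^{\ell/\tau}$ stages. With probability at least $\rho^m-o(1)$, all of those $m$ episodes visit state $1$ and the agents stay at $w_{j+1}$ throughout. By (P3) with $I=\{u_{j+1}\}$, the following episode starts at rest at $j+1$. At most $RB+(m+1)e^{\ell/\tau}\le Ce^{h/\tau}$ stages have elapsed. ∎

Now start from any stage and any history. Wait for the next episode, apply Lemma 7, and apply Lemma 8 at most $K$ times. Within $Ce^{h/\tau}$ stages, some episode starts at rest at $K$ with probability at least
$$ce^{-4K\xi/\tau}=ce^{-g/(5\tau)}.$$

Consider the $\Lambda=\lfloor e^{(h+g/2)/\tau}\rfloor$ stages before $\kappa_t$. They exist because $h+g/2<\ell+\epsilon$. This window contains at least $ce^{g/(2\tau)}$ disjoint periods of the above length. So the probability that no episode starts at rest at $K$ in the window is at most $\exp(-ce^{3g/(10\tau)})$.

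After the first such start, (P3) keeps $x$ within $\xi$ of $u_K$ until the agents leave $w_K$. By (5), they leave before the end of episode $t$ with probability at most
$$(\Lambda+e^{\ell/\tau})\,Ke^{-(h+g-3\xi/2)/\tau}\le e^{-g/(4\tau)}$$
for small $\tau$. Outside these two exceptional events, $w_K$ is stored throughout episode $t$, and $v_t(1)\le u_K+\xi\le\ell+\epsilon$. ∎

### D. Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* For $\ell>0$, let $t(\ell)$ be the last episode of length at most $e^{\ell/\tau}$. For each fixed $m\ge0$, the stage $\kappa=\kappa_{t(\ell)+m}$ satisfies
$$\tau\log\kappa\to(1+1/\nu)\ell,\qquad\tau\log\log\kappa\to\ell/\nu,\qquad\tau\log\kappa\to\ell$$
under the three schedules, respectively.

If $H-\epsilon<\ell<H$, Theorem 1 with accuracy $\epsilon-(H-\ell)$ gives $T_\epsilon(\tau)\le\kappa_{t(\ell)+m}$ for small $\tau$. If $0<\ell<H-\epsilon$, apply Theorem 2 with an accuracy $\epsilon'<\min\{(H-\epsilon-\ell)/2,\ \ell/\nu\}$. Under the first two schedules, $\kappa_{t(\ell)}\ge e^{(\ell+\epsilon')/\tau}$ for small $\tau$, so $T_\epsilon(\tau)\ge\kappa_{t(\ell)}$. Letting $\ell\to H-\epsilon$ from each side finishes the proof. ∎

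*Proof of Theorem 4.* (i) For a small $\chi>0$, apply Lemma 6 with $L=N^\nu$, $\gamma^mH\le\chi$ and
$$d=\frac\epsilon H-2\chi,\qquad\beta=\frac\chi H,\qquad y=H-\epsilon+\frac\epsilon H,\qquad\tau=\frac{d-\chi}{\log N}.$$
The right side of (3) is at most $\epsilon$. Furthermore,
$$|A|e^{-d/\tau}\le N^{-\chi/(d-\chi)},\qquad|A|^2e^{y/\tau}\le N^{2+y/(d-\chi)}.$$
The last exponent tends to $\nu_*+3$ as $\chi\to0$, so it is below $\nu$ for small $\chi$. Since $|S|\le1/\rho$, the failure probability $m|S|\Phi$ tends to zero as $N\to\infty$, uniformly over the teams.

(ii) Choose $\ell<H-\epsilon$ and $\theta\in(\epsilon/H,1)$ with $\ell/\theta\ge\nu$. If $\tau\le\theta/\log N$, then $N^\nu\le e^{\ell/\tau}$. For large $N$, the claim then follows from the team of Theorem 2 with an accuracy below $(H-\epsilon-\ell)/2$. This team does not depend on $N$, and it fixes $\rho$.

If $\tau>\theta/\log N$, choose $\Delta\in(\epsilon/H,\theta)$. Take one state and $\lfloor\sqrt N\rfloor$ actions per agent. Give reward $1$ to one profile $a_*$ and reward $1-\Delta$ to all others. Play is ordinary log-linear learning under every schedule. Therefore $\mathrm E[\eta_t(a_*)]$ converges to the stationary probability of $a_*$, which is at most
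$$\frac{N^{\Delta/\theta}}{\lfloor\sqrt N\rfloor^2-1}.$$
This bound tends to zero as $N\to\infty$. The average update gives $\mathcal E_t=\gamma\mathcal E_{t-1}+\Delta(1-\eta_t(a_*))$, and hence
$$\mathcal E_t\ge(1-\gamma^t)H\Delta-\Delta\sum_{j=0}^{t-1}\gamma^j\eta_{t-j}(a_*).$$
Since $H\Delta>\epsilon$, Markov's inequality applied to the sum proves the claim. ∎

### E. Proof of Proposition 5

(i) Every entry of the $n$-step log-linear kernel is at least $(e^{-H/\tau}/(n|A|))^n$. Under such a minorization, Hoeffding's inequality for Markov chains [15] gives the following bound. After $j$ steps, an empirical frequency differs from its stationary probability by more than $\chi$ with probability at most $Ce^{-cj}$. Here $C$ and $c$ depend only on $\chi$ and the minorization.

Sum this bound over $j\ge\rho L_t/2$, add (2), and apply the Borel–Cantelli lemma. Almost surely $\eta_t(s,\cdot)-\mu_t(s,\cdot)\to0$, where $\mu_t(s,\cdot)$ is the distribution proportional to $e^{Q_t(s,\cdot)/\tau}$.

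The mean of $Q_t(s,\cdot)$ under $\mu_t$ is within $\tau\log|A|$ of its maximum, as used in [1]. A most frequent profile has $\mu_t$-probability within $o(1)$ of the largest one, which is at least $1/|A|$. Its payoff is therefore within $o(1)$ of the maximum as $t\to\infty$. Thus $\mathcal E_t\le\gamma\mathcal E_{t-1}+\tau\log|A|+o(1)$ under the average update, and $\mathcal E_t\le\gamma\mathcal E_{t-1}+o(1)$ under the frequent update. Both conclusions follow.

(ii) Let $\sum_te^{-cL_t}=\infty$, and choose $\rho\in(0,1/2]$ with $1-\rho\ge e^{-c}$. Take one agent with two actions, and let $p(1|0,a)=\rho$ and $p(1|1,a)=1/2$. One action earns $1$ at state $1$, and all other rewards are zero.

Consider the event that the first stage of episode $t\ge2$ is its only visit to state $1$, and that the unrewarded action is played there. Given the past, this event has probability at least
$$\frac{\rho\,(1-\rho)^{L_t}}{2(1+e^{1/\tau})}.$$
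By the conditional Borel–Cantelli lemma, it occurs infinitely often. Each time, $v_t(1)\le v_*(1)-1$, and so $Q_*(1,a)-Q_{t+1}(1,a)\ge\gamma/2$. ∎

## VI. NUMERICAL EXAMPLE

We illustrate the mechanism by a hand calculation, which the proofs do not use. Take $\gamma=1/2$ and three actions per agent, and neglect the terms of order $\rho$. The table lists the payoffs along the path $w_0,b_0,w_1,b_1,w_2$. All other payoffs are zero. Each bold entry marks the equilibrium that produces the estimate in its row.

| Estimate | $w_0$ | $b_0$ | $w_1$ | $b_1$ | $w_2$ |
|---|---|---|---|---|---|
| $x$ | $1+x/2$ | $x/2$ | $0.4+x/2$ | $0.5$ | $0.8+x/2$ |
| $2$ | **2** | 1 | 1.4 | 0.5 | 1.8 |
| $0.8$ | 1.4 | 0.4 | **0.8** | 0.5 | 1.2 |
| $1.6$ | 1.8 | 0.8 | 1.2 | 0.5 | **1.6** |

If the estimate is frozen at $x=2$, the mistakes leading from $w_0$ to $w_2$ cost $1+0.9=1.9$. Those leading back cost $1.3+0.4=1.7$. The comparison favors the efficient profile $w_0$, and it does so in each row.

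If the estimate adjusts between mistakes, each cost is read from the row of the equilibrium being left. The forward trip now costs $1+0.3=1.3$ and the return costs $1.1+0.4=1.5$. The comparison favors $w_2$, although its value is lower. The staircase team repeats this reversal in small steps until the value is close to $\ell$.

## VII. CONCLUSIONS

For deterministic schedules and rewards in $[0,1]$, we have determined the worst-case low-temperature error of episodic logit-Q dynamics as a function of the episode length. The lower bound needs only two agents and two states, and it holds for every positive discount factor. It concerns the actions played as well as the estimates.

The number of actions in the staircase grows as $\gamma$ or $\epsilon$ decreases, and we have not determined the worst case for a fixed number of actions. The additive gap of $3$ in Theorem 4 remains. Our proofs also do not cover independent revisions or episodes whose ends are chosen adaptively.

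## REFERENCES

[1] O. Unlu and M. O. Sayin, "Episodic logit-Q dynamics for efficient learning in stochastic teams," arXiv:2205.13266.

[2] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, 1993.

[3] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games Econ. Behav.*, vol. 75, 2012.

[4] A. S. Donmez, O. Unlu, and M. O. Sayin, "Logit-Q dynamics for efficient learning in stochastic teams," arXiv:2302.09806.

[5] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li, "Equilibrium selection for multi-agent reinforcement learning: A unified framework," arXiv:2406.08844.

[6] S. T. Kiremitci, A. S. Donmez, and M. O. Sayin, "Decentralized optimal equilibrium learning in stochastic games via single-bit feedback," arXiv:2602.12830.

[7] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, 1988.

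[8] A. Maddux, R. Ouhamma, and M. Kamgarpour, "Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games," arXiv:2405.15497.

[9] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[10] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Stud.*, vol. 67, 2000.

[11] C. Alós-Ferrer and N. Netzer, "The logit-response dynamics," *Games Econ. Behav.*, vol. 68, 2010.

[12] M. Büttiker, "Transport as a consequence of state-dependent diffusion," *Z. Phys. B*, vol. 68, 1987.

[13] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248.

[14] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[15] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, 2002.

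## APPENDIX: PROOF OF LEMMA 7

Order the diagonal profiles by their levels. We first record two estimates for a single episode of arbitrary length $L$, with an arbitrary value estimate.

*(a) The episode rarely ends off the diagonal.* By (P1), an off-diagonal profile is played at any given stage with probability $o(1)$. Given this, the next $d$ stages all avoid state $1$ with probability at most $(1-\rho)^d$. Summing over $d$, the probability that the episode visits state $1$ and plays an off-diagonal profile at its last visit is $o(1)/\rho=o(1)$.

*(b) The level rarely falls within the episode.* Let $Q$ be the stage payoff at state $1$, and let $\mu(a)=e^{Q(a)/\tau}$. The current state and the profile stored at state $1$ before the current stage form a homogeneous Markov chain during the episode. It has the invariant measure
$$\pi(1,a)=\mu(a),\qquad\pi(0,a)=\mu(a)\,p(0|1,a)/\rho.$$
Indeed, $\mu$ is invariant under a revision. The flow into $(1,a)$ is therefore $\mu(a)p(1|1,a)+\rho\pi(0,a)=\pi(1,a)$. The flow into $(0,a)$ is $\mu(a)p(0|1,a)+(1-\rho)\pi(0,a)=\pi(0,a)$.

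Both entries lie between $\mu(a)$ and $\mu(a)/\rho$. Invariance bounds any multi-step transition probability from $z$ to $z'$ by $\pi(z')/\pi(z)$. All diagonal profiles have the same transition probabilities, so $Q(w_j)-Q(w_{j'})=(u_j-u_{j'})/H$ exactly. Suppose that $w_j$ is stored at some stage. The probability that a lower profile $w_{j'}$ is stored at a given later stage of the episode, or at its end, is then at most
$$\frac2\rho\,e^{-(u_j-u_{j'})/(H\tau)}=o(1).$$

Now consider an episode, other than the first, that starts with $w_j$ stored. Apply (a), and apply (b) both at the start and at the first time that a higher diagonal profile is stored. With probability $1-o(1)$, the episode ends at a diagonal profile at least as high as $w_j$, and at a strictly higher one if any higher one was played.

Call a visit *bad* if it plays an off-diagonal profile or a diagonal profile lower than $w_j$. By (P1) and (b), the expected number of bad visits is at most $\chi L$, for some $\chi=o(1)$. There are two cases.

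- If $L\le\chi^{-1/2}$, there is no bad visit except with probability $\chi^{1/2}$.
- If $L>\chi^{-1/2}$, then (2) and Markov's inequality show that the fraction of bad visits exceeds $\beta$ with probability at most $e^{-\rho L/8}+2\chi/(\rho\beta)=o(1)$.

Hence, except with probability $o(1)$, the episode misses state $1$ or does one of the following:

- It *rises*, meaning that it ends at a strictly higher diagonal profile.
- It *stays*, meaning that it is $\{u_j\}$-clean and ends at $w_j$.

The $M$ episodes beginning with $t'$ all visit state $1$ with probability at least $\rho^M$. So with probability at least $\rho^M-o(1)$, the first ends on the diagonal and each of the other $(K+1)m$ either rises or stays. There can be at most $K$ rises. Splitting those episodes into $K+1$ consecutive groups of $m$, we find a group in which every episode stays at the same $w_j$. By (P3), the episode after that group starts at rest at $j$. ∎
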